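# ON MAXIMIN DISCOUNTING & THE PRICE OF TIME CONSISTENCY: A SQUARE-ROOT LAW FOR CONVEX ECONOMIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner evaluates payoffs at the worst discount factor in an interval $[\underline\delta,\bar\delta]$. Drugeon, Ha-Huy & Nguyen showed that the optimum is time consistent in concave, monotone, supermodular economies with one capital good. This article determines how much of that conclusion survives with several goods. Let $K=(1-\underline\delta)/(1-\bar\delta)$, and let $c_K\sim\sqrt K$ solve $c^{2c}=K^{c+1}$. Every compact convex economy with continuous data and non-negative payoffs has a plan that, at every date, is within a factor $c_K$ of the optimum recomputed at that date. For each $K$, no smaller factor works in the limit of short periods, even with two capital goods and a strictly concave supermodular payoff. For every fixed interval, the best factor is at least $\sqrt K/6$. By contrast, the worst-case factor of the minmax Bellman equation is exactly $K$. The best attainable factor also rises to $K$ if the interval is replaced by its two endpoints.

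**Keywords:** maximin principle, multiple discount rates, time consistency, supermodularity, lower bounds.

## CONTENTS

1. Introduction
2. A Maximin Problem with Several Capital Goods
3. The Endogenous Weights Approach & the Upper Bound
4. Two Capital Goods & the Lower Bound
5. Stationary Decision Rules
6. Comparison with the Literature
7. Examples

Appendices A–I: Proofs

## 1. INTRODUCTION

It has been known since Strotz [13] that a planner who does not discount geometrically may wish to abandon an optimal plan. Drugeon, Ha-Huy & Nguyen [4] found an exception. For $\mathcal D=[\underline\delta,\bar\delta]\subset\,]0,1[$, they study the program

$$\max_{x_{t+1}\in\Gamma(x_t)}\ \min_{\delta\in\mathcal D}\ (1-\delta)\sum_{t=0}^\infty\delta^tV(x_t,x_{t+1}).\tag{MM}$$

Its criterion is time inconsistent. Yet with one capital good, and under concavity, monotonicity and supermodularity, they prove that its solution is never revised. That solution is generated by the equation

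$$W(x)=\max_{y\in\Gamma(x)}\min_{\delta\in\mathcal D}\{(1-\delta)V(x,y)+\delta W(y)\}.\tag{B}$$

Their Remark 2 extends this conclusion to other lattices, provided that the states are totally ordered.

The present article asks what can be obtained without a total order. Suppose that payoffs are non-negative. Call a plan *$c$-consistent* if re-optimizing, at any date, multiplies its maximin value by at most $c$. The result of [4] is then that $c=1$ is attainable. In general the answer depends on the ratio of the extreme rates of discount,

$$K=\frac{1-\underline\delta}{1-\bar\delta}.$$

A factor $K$ is obtained simply by maximizing at the least patient discount factor. The main result is that the best factor valid for all convex economies and all intervals with ratio $K$ is the root $c_K>1$ of

$$c^{\,2c}=K^{\,c+1},\qquad\text{for which}\qquad c_K=\sqrt K+\tfrac12\ln K+o(1)\quad(K\to\infty).\tag{1}$$

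For rates between 1% and 7%, $c_K\approx3.5$. For $K=100$, $c_K\approx12.1$.

The argument has three steps. (i) Each payoff sequence is assigned a sequence of weights on dates, and a fixed point yields a plan that is optimal for its own weights. (ii) At every date, this plan gives every discount factor an explicit share of a Ramsey optimum. Balancing the shares leads to (1). (iii) A two-good economy shows that $c_K$ cannot be lowered when periods are short. The same family of economies gives the lower bound $\sqrt K/6$ for every fixed interval.

These economies can be made strictly concave, monotone and supermodular. The total order in [4] therefore cannot be dropped, even if one accepts an approximation by any factor independent of $K$. The lower bounds cover every feasible plan, and hence every decision rule, however it is constructed.

Section 2 sets up the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 transfers them to stationary rules. Section 6 discusses earlier work. Section 7 shows that the square root is lost if one uses (B), or if $\mathcal D$ has only two points. The Appendix contains the proofs.

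## 2. A MAXIMIN PROBLEM WITH SEVERAL CAPITAL GOODS

The state lies in a compact convex set $X\subset\mathbb R^d_+$. The technology is a correspondence $\Gamma$ from $X$ to $X$, and the payoff $V$ is defined on its graph. Assumptions are numbered independently of [4].

**ASSUMPTION T1.** $\Gamma$ is continuous, with non-empty compact values.

**ASSUMPTION T2.** $\Gamma$ has a convex graph.

**ASSUMPTION V1.** $V$ is continuous, concave and non-negative.

A *convex economy* is a triple $(X,\Gamma,V)$ satisfying these three assumptions. A payoff bounded from below is covered by measuring it from a lower bound. All ratios then refer to that origin.

Let $\Pi(x_0)$ be the set of feasible plans $\chi=(x_0,x_1,\dots)$, and write $\chi_t=(x_t,x_{t+1},\dots)$ and $u_t(\chi)=V(x_t,x_{t+1})$. Define

$$v(\delta,\chi)=(1-\delta)\sum_{t\ge0}\delta^tu_t(\chi),\qquad \hat v(\chi)=\min_{\delta\in\mathcal D}v(\delta,\chi),$$

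$$J_\delta(x)=\max_{\chi\in\Pi(x)}v(\delta,\chi),\qquad J(x)=\max_{\chi\in\Pi(x)}\hat v(\chi).$$

In the product topology, $\Pi$ is continuous with compact convex values. By the maximum theorem, $J$ and $J_\delta$ are continuous. Clearly $J\le J_\delta$ for $\delta\in\mathcal D$. Unless otherwise stated, $\mathcal D=[\underline\delta,\bar\delta]$ with $0<\underline\delta<\bar\delta<1$.

**DEFINITION 1.** A plan $\chi$ is *$c$-consistent* if $J(x_t)\le c\,\hat v(\chi_t)$ for every $t\ge0$. The *price of time consistency* $\mathcal P(\mathcal D)$ is the infimum of the numbers $c\ge1$ such that every convex economy has a $c$-consistent plan from every initial state.

The operator in (B) is a monotone contraction, so (B) has a unique continuous solution $W$. A plan is *generated by* (B) if $x_{t+1}$ attains the maximum at $x=x_t$ for every $t$.

**LEMMA 1.** [THE ELEMENTARY BOUND] *In a convex economy, let $\mathcal D$ be any compact set with least element $\underline\delta$ and greatest element $\bar\delta$. Plans that maximize $v(\underline\delta,\cdot)$ are $K$-consistent, and so are plans generated by* (B).

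## 3. THE ENDOGENOUS WEIGHTS APPROACH & THE UPPER BOUND

Fix a probability measure $\eta$ on $\mathcal D$, which distributes bargaining power among the discount factors. For $\delta\in\mathcal D$, put

$$h^\eta(\delta)=\eta([\underline\delta,\delta]),\qquad \delta^\eta=\int\min\{\gamma,\delta\}\,\eta(d\gamma).$$

Since $\mathcal D$ is an interval, $\delta^\eta\in\mathcal D$.

Let $(u_s)$ be a positive sequence, bounded and bounded away from zero. Write $f_s(\gamma)=\sum_{j\ge0}\gamma^ju_{s+j}$, and define weights $\lambda_s$ by

$$\Psi_0=1,\qquad \lambda_s=\Psi_s\int\frac{\eta(d\gamma)}{f_s(\gamma)},\qquad \Psi_{s+1}=\Psi_s-\lambda_su_s.\tag{2}$$

A discount factor thus counts for more at dates when its continuation value is low.

**LEMMA 2.** [ENDOGENOUS WEIGHTS] *The numbers $\Psi_s$ and $\lambda_s$ are positive. Moreover:*

(i) $\sum_{s\ge t}\lambda_su_s=\Psi_t$ *for every $t$.*

(ii) *For all $s\ge t$ and $\delta\in\mathcal D$,*
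$$\lambda_s\ \ge\ h^\eta(\delta)\,(\delta^\eta)^{s-t}\,\frac{\Psi_t}{f_t(\delta)}.$$

Applying this lemma to a plan that is optimal for its own weights gives the following result. It needs no order on the states.

**PROPOSITION 1.** [SIMULTANEOUS SHARES] *For every convex economy, every $x_0$ and every $\eta$, there is a plan $\chi\in\Pi(x_0)$ such that*

$$\frac{v(\delta,\chi_t)}{1-\delta}\ \ge\ h^\eta(\delta)\,\frac{J_{\delta^\eta}(x_t)}{1-\delta^\eta}\qquad\text{for all }t\ge0\text{ and }\delta\in\mathcal D.\tag{3}$$

Moving the mass of $\eta$ towards $\underline\delta$ raises the shares $h^\eta(\delta)$ but lowers the benchmark factors $\delta^\eta$. The two effects are balanced by making $h^\eta(\delta)(1-\delta)/(1-\delta^\eta)$ constant in $\delta$.

The map $c\mapsto c^{2c/(c+1)}$ is an increasing bijection of $[1,\infty[$, so (1) defines $c_K$, and $\sqrt K<c_K<K$. The identity $c_K=\sqrt K\,K^{1/(2c_K)}$ gives the expansion in (1), as well as the bound $c_K\le e^{1/e}\sqrt K$.

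**THEOREM 1.** [THE UPPER BOUND] *For every interval $\mathcal D$, every convex economy and every $x_0$, there is a plan $\chi\in\Pi(x_0)$ such that*

$$c_K\,\hat v(\chi_t)\ \ge\ \min_{\delta\in\mathcal D}J_\delta(x_t)\ \ge\ J(x_t)\qquad\text{for every }t\ge0.$$

The guarantee thus holds even against the minimax value, and it does not depend on the number of goods.

## 4. TWO CAPITAL GOODS & THE LOWER BOUND

The lower bound holds under much stronger assumptions. The first two below will also serve in Section 5. The last two are lattice counterparts of the order and curvature hypotheses of [4].

**ASSUMPTION T3.** $X=[0,1]^d$, and some non-empty open set lies in $\Gamma(x)$ for every $x$.

**ASSUMPTION V2.** $V$ is strictly positive.

**ASSUMPTION T4.** The graph of $\Gamma$ is a sublattice, $\Gamma(x)\subset\Gamma(x')$ whenever $x\le x'$, and $x\in\operatorname{int}\Gamma(x)$ for all small $x$ with positive coordinates.

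**ASSUMPTION V3.** $V(x,y)$ is strictly concave, supermodular, strictly increasing in $x$ and strictly decreasing in $y$.

The construction starts from a piecewise linear economy $\mathcal E(\omega,T,P,L)$, where $0<\omega<1$, $T\ge2$ is an integer, $P>0$ and $L>1$. Its state is $x=(k,\ell)\in[0,1]^2$, and

$$\Gamma(k,\ell)=[0,\omega k]\times[0,\min\{L\ell,1\}],$$

$$V\big((k,\ell),(k',\ell')\big)=k-\frac{k'}{\omega}+P\min\{\omega^{-T}k,\ell\},\qquad x_0=(1,L^{-T}).$$

The first good is perishable and can be consumed at any date. The second is a seed that needs $T$ periods to mature. It then yields a harvest proportional to what remains of the first good.

For a plan from $x_0$, let $w_t=k_t-k_{t+1}/\omega$ denote consumption, so that $\sum_tw_t\le1$. Let $S$ be the first date with $\ell_S\ge1/L$, and set $S=\infty$ if there is none. Always $S\ge T-1$. When $S<\infty$, put

$$b=P\omega^{-T}k_S,\qquad Q_t=P\omega^{S+1-T-t}.$$

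Here $b$ measures the harvest that the plan preserves, and $Q_t$ the harvest available per unit of $k_t$. When $S=\infty$, terms containing $b$ are read as zero.

**LEMMA 3.** [BASIC ESTIMATES] *Let $\mathcal D\subset\,]0,1[$ be compact, let $\chi$ be a plan from $x_0$ in $\mathcal E(\omega,T,P,L)$, and let $0<\varepsilon<1$.*

(i) *For $t\le S$ and $\delta\in\mathcal D$,*
$$v(\delta,\chi_t)\le(1-\delta)\Big[\sum_{s\ge t}\delta^{s-t}w_s+\frac{\delta^{S-t}b}{1-\omega}\Big]+\frac PL.$$

(ii) *One has $J(x_0)\ge\min_{\delta\in\mathcal D}(1-\delta)[1-\varepsilon+\varepsilon P\delta^T]$. If $t\le S<\infty$, then $b\le Q_tk_t/\omega$ and*
$$J(x_t)\ge k_t\min_{\delta\in\mathcal D}(1-\delta)\big[1-\varepsilon+\varepsilon Q_t\delta^{S+1-t}\big].$$

(iii) *Let $1\le t_1\le t_2<S<\infty$, $h>0$, $\delta\in\mathcal D$ and $q=\delta\omega$. If $\sum_{s\ge t}\delta^{s-t}w_s\ge hk_t$ for $t_1\le t\le t_2$, then*
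$$\omega^{-S}k_S\le(1-q)^{-1}\big(1+h(1-q)\big)^{-(t_2-t_1+1)}.$$

Informally, the planner of date $0$ is satisfied only if a large enough harvest is preserved. Each of a long line of successors could consume almost everything at once, and still satisfy the patient discount factors with a small remainder. To keep such a successor within a factor $c$ of that option, the plan must consume a definite fraction of the stock soon. These fractions compound, and the harvest becomes too small.

**THEOREM 2.** [THE LOWER BOUND] *Let $\mathcal D$ be an interval with ratio $K$, and let $c\ge1$. Suppose that one of the following holds:*

(a) *$c<c_K$ and $1-\bar\delta\le\tau_0$, where the threshold $\tau_0>0$ depends only on $c$ and $K$;*

(b) $c<\sqrt K/6$.

*Then there are an economy with two capital goods satisfying T1–T4 and V1–V3, and an initial state from which no plan is $c$-consistent.*

**COROLLARY 1.** [THE PRICE OF TIME CONSISTENCY] *Every interval satisfies $\sqrt K/6\le\mathcal P(\mathcal D)\le c_K$. For every $K>1$,*

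$$\sup_{0<\tau<1/K}\mathcal P\big([1-K\tau,1-\tau]\big)=\lim_{\tau\to0}\mathcal P\big([1-K\tau,1-\tau]\big)=c_K.$$

*Both statements remain true if $\mathcal P$ is computed over the two-good economies satisfying T1–T4 and V1–V3.*

**REMARK 1.** The parameter $\tau$ plays the role of the period length. For one fixed interval, Corollary 1 determines $\mathcal P(\mathcal D)$ only up to an absolute constant. The lower bounds are worst-case statements and use very large values of $T$, $P$ and $L$.

## 5. STATIONARY DECISION RULES

Theorem 2 applies in particular to plans generated by a stationary rule. In the other direction, Theorem 1 can be implemented by such a rule with an arbitrarily small loss.

**PROPOSITION 2.** [STATIONARY IMPLEMENTATION] *Assume T1–T3 and V1–V2, and let $c>c_K$. There is a Borel map $\varphi:X\to X$, with $\varphi(x)\in\Gamma(x)$, such that $(x,\varphi(x),\varphi^2(x),\dots)$ is $c$-consistent for every $x\in X$.*

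Corollary 1 therefore also holds for stationary rules on this class of economies.

**REMARK 2.** The rule $\varphi$ records its position along a plan through small changes in the stocks, and it is in general discontinuous. Whether continuous rules can achieve the same factor is not settled here.

## 6. COMPARISON WITH THE LITERATURE

### 6.1 Optimization & Dynamic Programming

**DRUGEON, HA-HUY & NGUYEN [4].** This is the closest work. Its argument rests on the monotonicity of optimal sequences, which reduces (MM) to a single Ramsey problem. Theorem 2 shows that supermodularity gives no protection once there are two goods: the worst-case constant is the same as in arbitrary convex economies. Theorem 1 supplies the conclusion that remains valid. No earlier version of either bound is known to the author.

**IANCU, PETRIK & SUBRAMANIAN [6].** These authors study the multiplicative tightness with which a time-consistent risk measure can approximate an inconsistent one. The analogous step here is to replace (MM) by (B), which costs a factor $K$ (Proposition 3). The square root comes from constructing the plan directly.

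**KLEINBERG & OREN [8], LATTIMORE & HUTTER [9].** Worst-case ratios for time-inconsistent planning go back at least to [8], where a naive present-biased agent is compared with an unbiased one. The losses caused by nearly consistent linear discounting are studied in [9]. The present question concerns the best feasible plan, compared at every date with that date's own optimum.

**NASH [11], NEGISHI [12], MARCET & MARIMON [10].** The upper bound borrows three ideas. Weights inversely proportional to utilities come from the Nash bargaining solution. Finding welfare weights by a fixed point is Negishi's method. Letting them evolve to accommodate later decision makers is familiar from recursive contracts. What is added here is the recursion (2) and the estimate in Lemma 2(ii).

### 6.2 Decision Theory

**CHAMBERS & ECHENIQUE [2], WAKAI [14].** The criterion in (MM) is axiomatized in [2] and generalized by Dong-Xuan & Bich [3]. Equation (B) corresponds to the recursive preferences of [14]. In the setting of [4], the two criteria select the same plan. With two goods, the maximin values of the plans they select can differ by a factor arbitrarily close to $K$.

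**JACKSON & YARIV [7], BAHMANI ET AL. [1].** The first article shows that non-dictatorial Paretian aggregation of heterogeneous discounters is time inconsistent. The second shows that utilitarian optima with heterogeneous discount factors may require memory, and studies their computation. Corollary 1 measures how much inconsistency is unavoidable under maximin aggregation.

## 7. EXAMPLES

### 7.1 An Economy Where the Bellman Rule Loses the Factor K

Take $\omega=1/(3K)$ and $P=\omega(1-\underline\delta\omega)\underline\delta^{\,1-T}$, with $T$ and then $L$ large. The harvest is not worth waiting for at $\underline\delta$, but it is very valuable at any fixed higher discount factor. Equation (B) may use $\bar\delta$ at date $0$ and $\underline\delta$ afterwards, so it gives up the harvest. The maximin planner saves a small fraction of the stock for it.

**PROPOSITION 3.** *For every interval $\mathcal D$ and every $c<K$, there is an economy $\mathcal E(\omega,T,P,L)$ in which no plan generated by* (B) *from $x_0$ is $c$-consistent.*

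### 7.2 A Model without Intermediate Discount Factors

Theorem 1 uses the fact that $\delta^\eta$ belongs to $\mathcal D$. Without intermediate discount factors, Lemma 1 cannot be improved.

**PROPOSITION 4.** *If $\mathcal D=\{\underline\delta,\bar\delta\}$, then $\mathcal P(\mathcal D)=K$. The lower bound already holds in the two-good economies $\mathcal E(\omega,T,P,L)$.*

Admitting all the opinions between two extreme ones thus lowers the price of time consistency from $K$ to the order of $\sqrt K$.

## A. PROOF OF LEMMA 1

*Proof.* The tails of a $\underline\delta$-optimal plan are $\underline\delta$-optimal. Hence, for $\delta\in\mathcal D$,

$$v(\delta,\chi_t)\ge(1-\bar\delta)\sum_{j\ge0}\underline\delta^{\,j}u_{t+j}=J_{\underline\delta}(x_t)/K\ge J(x_t)/K.$$

On non-negative functions $g$, the operator in (B) dominates the operator $g\mapsto\max_y\{(1-\bar\delta)V(\cdot,y)+\underline\delta g(y)\}$, whose fixed point is $J_{\underline\delta}/K$. Iterating both from zero gives $W\ge J_{\underline\delta}/K$.

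Along a plan generated by (B), $W(x_t)\le(1-\delta)u_t+\delta W(x_{t+1})$ for every $\delta\in\mathcal D$. Iteration yields $v(\delta,\chi_t)\ge W(x_t)\ge J(x_t)/K$. It also shows that $W\le J$. QED

## B. PROOF OF LEMMA 2

*Proof.* (i) Suppose that $\epsilon\le u_s\le B$ for all $s$. Then $\epsilon(1-\bar\delta)/B\le u_s/f_s(\gamma)<1$, and

$$\frac{\Psi_{s+1}}{\Psi_s}=\int\Big(1-\frac{u_s}{f_s(\gamma)}\Big)\eta(d\gamma).$$

Consequently

$$0<\Psi_s\le\big(1-\epsilon(1-\bar\delta)/B\big)^s,\qquad 0<\lambda_s\le\Psi_s/\epsilon.\tag{4}$$

Summing the equalities $\lambda_su_s=\Psi_s-\Psi_{s+1}$ gives (i).

(ii) Fix $\delta$. We may assume that $h=h^\eta(\delta)>0$. Put

$$m(\gamma)=\min\{\gamma,\delta\},\qquad g_s(\gamma)=f_s(m(\gamma)),\qquad \eta'(d\gamma)=\frac{m(\gamma)}{\delta^\eta}\,\eta(d\gamma).$$

Then $\eta'$ is a probability measure. Let $G_s=\exp\int\ln g_s\,d\eta'$. Since $g_s\le f_s$ and $g_s=u_s+mg_{s+1}$, Jensen's inequality gives

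$$\frac{\Psi_{s+1}}{\Psi_s}\ge\int\Big(1-\frac{u_s}{g_s}\Big)d\eta=\delta^\eta\int\frac{g_{s+1}}{g_s}\,d\eta'\ge\delta^\eta\,\frac{G_{s+1}}{G_s}.$$

Multiplying these inequalities, and using $G_t\le f_t(\delta)$,

$$\Psi_s\ge\Psi_t\,(\delta^\eta)^{s-t}\,G_s/f_t(\delta).\tag{5}$$

Next,

$$\frac1{G_s}\le\int\frac{d\eta'}{g_s}\le\int\frac{d\eta}{g_s}\le\frac1h\int_{[\underline\delta,\delta]}\frac{d\eta}{g_s}\le\frac1h\int\frac{d\eta}{f_s}.$$

The first inequality is Jensen's. The second holds because $m$ is non-decreasing and $1/g_s$ is non-increasing, so their covariance under $\eta$ is non-positive. The third also uses the monotonicity of $1/g_s$. The last uses $g_s=f_s$ on $[\underline\delta,\delta]$.

Hence $\lambda_s\ge h\Psi_s/G_s$, and (5) gives (ii). QED

## C. PROOF OF PROPOSITION 1

*Proof.* First suppose that $V>0$. For $\chi\in\Pi(x_0)$, let $\lambda_s(\chi)$ be the weights (2) of its payoff sequence. Each $\lambda_s$ is continuous in $\chi$, and (4) holds uniformly in $\chi$. The function

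$$\Phi(\chi,\xi)=\sum_{s\ge0}\lambda_s(\chi)\,u_s(\xi)$$

is therefore continuous on $\Pi(x_0)^2$ and concave in $\xi$.

By Glicksberg's theorem [5], a correspondence with a closed graph and non-empty convex values, from a non-empty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. Applied to $\chi\mapsto\operatorname{argmax}_\xi\Phi(\chi,\xi)$, it gives a plan $\chi$ that maximizes $\Phi(\chi,\cdot)$.

Fix $t$ and $\xi\in\Pi(x_t)$. It is feasible to follow $\chi$ until date $t$ and $\xi$ afterwards. Optimality and Lemma 2 then give

$$\Psi_t=\sum_{s\ge t}\lambda_su_s(\chi)\ge\sum_{j\ge0}\lambda_{t+j}u_j(\xi)\ge\frac{h^\eta(\delta)\Psi_t}{f_t(\delta)}\sum_{j\ge0}(\delta^\eta)^ju_j(\xi).$$

Dividing by $\Psi_t$ and maximizing over $\xi$ proves (3).

For $V\ge0$, apply this to $V+1/n$ and take a convergent subsequence of the resulting plans. Adding $1/n$ to $V$ adds $1/n$ to $v$ and to $J_{\delta^\eta}$. Both functions are continuous, so (3) passes to the limit for each $t$ and $\delta$. QED

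## D. PROOF OF THEOREM 1

*Proof.* Write $c=c_K$, $\tau=1-\bar\delta$ and $\delta_r=1-r\tau$ for $r\in[1,K]$. Define

$$A(r)=\frac{cr+c^2r^{-1/c}}{c+1},\qquad h(r)=\frac{A(r)}{cr}.$$

The function $h$ is continuous, positive and decreasing, with $h(1)=1$. Differentiation gives $A'=1-h$. Equation (1) reads $c^2=K^{1+1/c}$, which is exactly $A(K)=K$.

Let $\eta$ be the probability measure with $\eta([\underline\delta,\delta_r])=h(r)$ for all $r\in[1,K]$. It has an atom of mass $1/c$ at $\underline\delta$. Then

$$\frac{1-\delta_r^{\,\eta}}{\tau}=\int\max\Big\{r,\frac{1-\gamma}\tau\Big\}\,\eta(d\gamma)=r+\int_r^Kh(s)\,ds=A(r).$$

The plan of Proposition 1 therefore satisfies, for all $t$ and $r$,

$$v(\delta_r,\chi_t)\ge\frac{rh(r)}{A(r)}\,J_{\delta_r^\eta}(x_t)=\frac1c\,J_{\delta_r^\eta}(x_t)\ge\frac1c\min_{\delta\in\mathcal D}J_\delta(x_t).$$

QED

## E. PROOF OF LEMMA 3

*Proof.* (i) The harvest term of $V$ is at most $P/L$ at dates $s<S$, and at most $b\,\omega^{s-S}$ at dates $s\ge S$. Summing gives the bound.

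(ii) The bound on $b$ follows from $k_S\le\omega^{S-t}k_t$. From $x_t$, consume $(1-\varepsilon)k_t$ at once and keep the rest. Follow the given path of $\ell$ up to date $S$, and set $\ell_{S+1}=1$. At date $S+1$, the first argument of the minimum in $V$ equals $\varepsilon\omega^{S+1-T-t}k_t$. This is at most $1$, because $k_t\le\omega^t$ and $S+1\ge T$. The harvest at that date is thus $\varepsilon Q_tk_t$, and the bound on $J(x_t)$ follows from $V\ge0$. For $J(x_0)$, argue in the same way with $\ell_s=L^{s-T}$ for $s\le T$.

(iii) The sequence $z_t=\omega^{-t}k_t$ is non-increasing and at most $1$. Put $Y_t=(1-q)\sum_{j\ge0}q^jz_{t+1+j}$, so that $Y_t\le z_t$. Summation by parts gives

$$\sum_{s\ge t}\delta^{s-t}w_s=\omega^t(z_t-Y_t).$$

For $t_1\le t\le t_2$, the hypothesis therefore implies $z_t\ge(1+h)Y_t$, whence

$$Y_{t-1}=(1-q)z_t+qY_t\ge\big(1+h(1-q)\big)Y_t.$$

The result follows from $Y_{t_1-1}\le1$ and $Y_{t_2}\ge(1-q)z_S$. QED

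## F. PROOF OF THEOREM 2

*Proof.* Parts F.1 and F.2 find an economy $\mathcal E(\omega,T,P,L)$ with no $c$-consistent plan from $x_0$. Part F.3 perturbs it so that all the assumptions hold.

### F.1 Case (a)

*A comparison curve.* Choose $c<a_0<c'<c_K$. On $[1,K]$, define

$$A(r)=\frac{c'r}{c'+1}+\Big(a_0-\frac{c'}{c'+1}\Big)r^{-1/c'}.$$

Then $A(1)=a_0$ and $A'=1-A/(c'r)$. The ratio $A/(c'r)$ is positive and decreases from $a_0/c'<1$, so $0<A'<1$. Moreover,

$$(c'+1)a_0-c'<c'^2<K^{1+1/c'},$$

which gives $a_1:=A(K)<K$. The inverse $\rho:[a_0,a_1]\to[1,K]$ of $A$ is smooth and satisfies

$$\rho(a_0)=1,\qquad\rho(a_1)>a_1,\qquad\rho'>1,\qquad\frac1{\rho'(a)}=1-\frac a{c'\rho(a)}.$$

*Choice of parameters.* Let $\theta=(1/c-1/c')/(2K)$. Since $a/\rho(a)\ge1/K$, one has $1-a/(c\rho(a))\le1/\rho'(a)-2\theta$. Hence there is $\varepsilon\in\,]0,1/2[$ such that, for all $a,\tilde a\in[a_0,a_1]$ with $|a-\tilde a|\le\varepsilon$,

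$$(1-\varepsilon)^2a_0/c\ge1+2\varepsilon,\tag{6}$$

$$1+2\varepsilon-\frac{(1-\varepsilon)^2a}{c\rho(a)}\le\frac1{\rho'(a)}-\theta,\tag{7}$$

$$e^{\varepsilon\rho'(\tilde a)}\le1+\varepsilon\big(\rho'(a)+\theta\big).\tag{8}$$

Set $\omega=e^{-\varepsilon}$ and $\kappa=\varepsilon(1-\omega)/2$. Take $n\ge1$ so large that $\varepsilon e^{n\varepsilon}\ge2K$, $\varepsilon/n<a_1-a_0$, and

$$e^{n(\rho(a)-a)}>\frac1{\varepsilon\kappa\omega^2}\qquad\text{for }a\in[a_1-\varepsilon/n,\,a_1].\tag{9}$$

Put $P=e^{na_0}$ and $N=2+(nK+\ln(1/\kappa))/\varepsilon$.

Write $\tau=1-\bar\delta$ and $\delta_r=1-r\tau$, and let $T=\lceil n/\tau\rceil$. There is $\tau_0>0$, depending only on $c$ and $K$, such that $\tau\le\tau_0$ implies $T\ge N+2$ and

$$\tfrac12e^{-nr}\le\delta_r^{\,j}\le2e^{-nr}\qquad\text{for }r\in[1,K],\ |j-T|\le N.\tag{10}$$

Finally, take $L$ such that $P/L\le\varepsilon\tau e^{-nK}$.

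For $a\in[a_0,a_1]$ and $|j-T|\le N$, these choices give

$$\min_{r\in[1,K]}r\tau\big[1-\varepsilon+\varepsilon e^{na}\delta_r^{\,j}\big]\ge(1-\varepsilon)^2\tau a.\tag{11}$$

Indeed, for $r\ge a-\varepsilon$ the term $1-\varepsilon$ suffices. For $r<a-\varepsilon$, the last term in the bracket is at least $\varepsilon e^{n\varepsilon}/2\ge K$.

Suppose now that $\chi$ is a $c$-consistent plan from $x_0$.

*Date $0$ requires a harvest.* Lemma 3(ii), (11) and (6) give $J(x_0)/c\ge(1+2\varepsilon)\tau$. Lemma 3(i), at $\delta=\bar\delta$, then shows that $S<\infty$ and $\bar\delta^Sb\ge2\kappa$. Since $\bar\delta^S\le\bar\delta^{T-1}\le2e^{-n}$,

$$b\ge\kappa e^n.\tag{12}$$

Define

$$t_0=S+1-T,\qquad t_1=t_0+\lfloor n(a_1-a_0)/\varepsilon\rfloor,\qquad a(t)=a_0+\varepsilon(t-t_0)/n.$$

From (12) and $b\le P\omega^{S-T}$, one gets $0\le t_0\le1+(na_0+\ln(1/\kappa))/\varepsilon$. Hence $t_1+1\le N<S$. For $t_0\le t\le t_1$, both $S-t$ and $S+1-t$ lie within $N$ of $T$, and $Q_t=e^{na(t)}$. Lemma 3(ii) and (11) yield

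$$J(x_t)\ge(1-\varepsilon)^2\tau\,a(t)\,k_t\qquad(t_0\le t\le t_1).\tag{13}$$

*Later dates deplete the stock.* Put $H_t=(1/\omega-1)\sum_{s>t}k_s$. Then $\sum_{s\ge t}w_s=k_t-H_t$. Since $k_S>0$, one has $0<H_t\le k_t\le1$ for $t\le t_1$. We claim that

$$H_t\le(b/\kappa)\,e^{-n\rho(a(t))}\qquad(t_0\le t\le t_1).\tag{14}$$

At $t_0$ this follows from (12). Suppose that (14) first fails at some $t>t_0$, and write $a=a(t)$ and $r=\rho(a)$. Then

$$k_t\ge H_t>(b/\kappa)e^{-nr}\ge e^{-nK}.$$

It follows that $P/L\le\varepsilon\tau k_t$ and, by (10), that $\delta_r^{S-t}b/(1-\omega)\le\varepsilon k_t$. Lemma 3(i) gives

$$v(\delta_r,\chi_t)\le r\tau\big[(1+2\varepsilon)k_t-H_t\big].$$

Combining this with $c$-consistency, (13) and (7),

$$0<\frac{H_t}{k_t}\le1+2\varepsilon-\frac{(1-\varepsilon)^2a}{cr}\le\frac1{\rho'(a)}-\theta.$$

As $\rho'>1$, this implies $k_t/H_t\ge\rho'(a)+\theta$. By the inequality $1/\omega-1\ge\varepsilon$, (8) and the mean value theorem,

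$$\frac{H_{t-1}}{H_t}=1+\Big(\frac1\omega-1\Big)\frac{k_t}{H_t}\ge1+\varepsilon\big(\rho'(a)+\theta\big)\ge e^{n[\rho(a(t))-\rho(a(t-1))]}.$$

Thus (14) at $t-1$ implies (14) at $t$. This contradiction proves the claim.

*Conclusion.* Take $t=t_1$, so that $a=a(t)\in[a_1-\varepsilon/n,a_1]$. Lemma 3(ii) gives $b\le Q_{t+1}k_{t+1}/\omega=\omega^{-2}e^{na}k_{t+1}$. By (14),

$$\varepsilon k_{t+1}\le H_t\le\kappa^{-1}\omega^{-2}e^{-n(\rho(a)-a)}k_{t+1}.$$

Since $k_{t+1}>0$, this contradicts (9).

### F.2 Case (b)

Here $K>36$. Put $\sigma=1-\underline\delta$ and

$$\omega=e^{-\sigma/2},\qquad\delta_*=e^{-\sigma},\qquad p=1.2\,c\sigma/K,\qquad P=e^{pT},\qquad L=TP^2\omega^{-T}.$$

Then $\delta_*\in\mathcal D$ and $p<\sigma/30$. Suppose that a $c$-consistent plan exists for arbitrarily large $T$. The estimates below are uniform over such plans.

For any fixed $\delta'>e^{-p}$, the quantity $P\delta^T$ tends to infinity uniformly on $\delta\ge\delta'$. Also $1-e^{-p}\ge1.18\,c(1-\bar\delta)$. Lemma 3(ii), with $\varepsilon=0.01$, therefore gives $J(x_0)\ge1.1\,c(1-\bar\delta)$ for large $T$. Lemma 3(i), at $\bar\delta$, then forces $S<\infty$ and $b\ge b_0:=0.05(1-\omega)$. Consequently, for $t\le S$,

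$$b_0\omega^{1-t}\le Q_t\le P\omega^{-t},\qquad\frac PL\le\frac{k_t}{Tb_0},\qquad\omega^{-S}k_S\ge\omega b_0e^{-pT}.\tag{15}$$

The last two bounds use $k_t\ge k_S=b\omega^T/P$.

Consider the dates $S/3\le t\le3S/5$. For $\delta\ge e^{-0.245\sigma}$, (15) shows that $Q_t\delta^{S+1-t}$ tends to infinity uniformly, because $\frac16>\frac23\cdot0.245$. For smaller $\delta$, concavity gives $1-\delta\ge0.245(1-\delta_*)$. Lemma 3(ii), with $\varepsilon=0.01$, thus yields for large $T$

$$J(x_t)\ge0.24\,(1-\delta_*)\,k_t.$$

At the same dates,

$$\delta_*^{S-t}b\le\delta_*^{S-t}Q_tk_t/\omega\le\omega^{-1}e^{pT-\sigma S/10}k_t=o(k_t).$$

By Lemma 3(i) and $c$-consistency, $\sum_{s\ge t}\delta_*^{s-t}w_s\ge hk_t$ with $h=0.23/c$.

Apply Lemma 3(iii) with $q=e^{-3\sigma/2}$. One has $1-q\ge0.77\sigma$, so $\ln(1+h(1-q))\ge0.16\,\sigma/c$. There are at least $4S/15-1$ dates in the range, whence

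$$\ln(\omega^{-S}k_S)\le-\frac4{15}\cdot\frac{0.16\,\sigma}c\,T+O(1).$$

Comparing with (15) and letting $T\to\infty$ gives $c^2\ge0.035K$. This contradicts $c^2<K/36$.

### F.3 The remaining assumptions

For $0<\zeta<1-\omega$ and $g(z)=z-z^2/4$, define

$$\Gamma^\zeta(k,\ell)=[0,\omega k+\zeta]\times[0,\min\{L\ell+\zeta,1\}],$$

$$V^\zeta=V+\zeta/\omega+\zeta\big[1+g(k)+g(\ell)+g(1-k')+g(1-\ell')\big],$$

where $V$ is given by the same formula as before. The graph of $\Gamma^\zeta$ is a convex sublattice, and $]0,\zeta[^2\subset\Gamma^\zeta(x)$ for all $x$. The function $\min\{\omega^{-T}k,\ell\}$ is concave and supermodular, and all other terms of $V^\zeta$ are separable. The function $g$ is strictly concave and strictly increasing on $[0,1]$. Hence T1–T4 and V1–V3 hold.

Suppose that $c$-consistent plans $\chi^\zeta$ from $x_0$ exist along a sequence $\zeta\to0$. A subsequence converges to a plan $\chi$ of the unperturbed economy. For each $t$, the perturbed value of $\chi^\zeta_t$ tends to $\hat v(\chi_t)$, while $J^\zeta(x_t^\zeta)\ge J(x_t^\zeta)\to J(x_t)$. Then $\chi$ is $c$-consistent, which has been excluded. Every sufficiently small $\zeta$ therefore gives the required economy. QED

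## G. PROOF OF PROPOSITION 2

*Proof.* Let $U$ be the open set in T3, and fix $0<\zeta<1$. Cover $X$ by finitely many cubes $(1-\zeta)x^i+\zeta X$ with $x^i\in X$. Let $\chi^i=(x^i_t)_{t\ge0}$ be a $c_K$-consistent plan from $x^i$. Choose points $y^i_t\in U$ for $t\ge1$, one at a time, so that the countably many states

$$z^i_t=(1-\zeta)x^i_t+\zeta y^i_t$$

are pairwise distinct.

Set $\varphi(z^i_t)=z^i_{t+1}$. For any other $x$, set $\varphi(x)=z^i_1$, where $i$ is the first index whose cube contains $x$. This map is Borel. Each transition is a convex combination of a transition of $\chi^i$ and a transition into $U$, so it is feasible by T2.

Every plan generated by $\varphi$ stays, at all dates, within $\zeta\operatorname{diam}X$ of a tail of some $\chi^i$. The functions $V$ and $J$ are uniformly continuous and bounded away from zero. Since $c>c_K$, all these plans are $c$-consistent when $\zeta$ is small. QED

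## H. PROOF OF PROPOSITION 3

*Proof.* Take $\omega$ and $P$ as in Section 7.1, and let $\chi$ be generated by (B). Along any plan from $x_1$, total consumption is at most $k_1$, and the harvest before date $T$ is at most $P/L$ per period. The choice of $P$ gives $\sum_{s\ge T}\underline\delta^{\,s-1}P\omega^{s-1-T}=1$. Since $W\le J\le J_{\underline\delta}$,

$$W(x_1)\le2(1-\underline\delta)k_1+P/L.$$

Consuming everything at once shows that $W(x_0)\ge1-\bar\delta$. Evaluating (B) at $\bar\delta$, and using $(1-\bar\delta)/\omega=3(1-\underline\delta)$,

$$1-\bar\delta\le W(x_0)\le1-\bar\delta-(1-\underline\delta)k_1+2P/L.$$

Thus $k_1\to0$ as $L\to\infty$ with $T$ fixed. It follows that $v(\bar\delta,\chi)\to1-\bar\delta$, uniformly over the plans generated by (B).

The lower bound on $J(x_0)$ in Lemma 3(ii) does not depend on $L$. As $T\to\infty$, its lower limit is at least $(1-\varepsilon)(1-\underline\delta)$, because $P\delta^T\to\infty$ for each $\delta>\underline\delta$. Taking $\varepsilon$ small, then $T$ large, then $L$ large, gives $J(x_0)>c\,\hat v(\chi)$. QED

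## I. PROOF OF PROPOSITION 4

*Proof.* Lemma 1 gives $\mathcal P(\mathcal D)\le K$. Let $1\le c<K$, and choose $\varepsilon>0$ with $(1-\varepsilon)K>c$. Take

$$\omega=\tfrac12,\qquad R=K/\varepsilon,\qquad P=R\bar\delta^{-T},\qquad L=TP^2\omega^{-T}.$$

Suppose that a $c$-consistent plan exists for arbitrarily large $T$. Lemma 3(ii) gives $J(x_0)\ge(1-\varepsilon)(1-\underline\delta)$. For large $T$, Lemma 3(i) at $\bar\delta$ then forces $S<\infty$ and

$$\bar\delta^Sb=R(\bar\delta\omega)^{S-T}\,\omega^{-S}k_S\ge b_0,$$

where $b_0>0$ does not depend on $T$. Since $S\ge T-1$ and $\omega^{-S}k_S\le1$, it follows that, for $t\le S$,

$$\omega^{-S}k_S\ge\frac{b_0\bar\delta\omega}R,\qquad Q_t\bar\delta^{S+1-t}\ge b_0(\bar\delta\omega)^{1-t},\qquad\frac PL\le\frac{k_t}{Tb_0}.\tag{16}$$

Choose $t_1\ge1$, independently of $T$, such that $b_0(\bar\delta\omega)^{1-t_1}\ge R$. Lemma 3(ii) gives $J(x_t)\ge(1-\varepsilon)(1-\underline\delta)k_t$ for $t_1\le t\le S$.

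Fix $t_2\ge t_1$. For $t_1\le t\le t_2$, as $T\to\infty$,

$$\underline\delta^{\,S-t}b\le R\,(\underline\delta/\bar\delta)^T(\underline\delta\omega)^{-t-1}k_t=o(k_t).$$

By Lemma 3(i) and $c$-consistency, the hypothesis of Lemma 3(iii) holds for large $T$, with $\delta=\underline\delta$ and $h=(1-\varepsilon)/(2c)$. If $t_2$ has been chosen large enough, its conclusion contradicts the first inequality in (16). QED
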